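# An Accelerated Smoothing Spectral Projected Gradient Method for Constrained Semismooth Equations under a Local Error Bound

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study a locally Lipschitz system $F(x)=0$ on a compact convex set. We assume a smoothing with error at most $t$, Jacobian norm at most $M$, and an $(L^2/t)$-Lipschitz gradient of the smoothed residual. We modify the smoothing spectral projected gradient method of Yu, Liu and Kong by a different rule for $t$ and a feasible momentum step. Every limit point is then stationary for the original least squares problem, in the sense associated with the smoothing. If a limit point is a solution satisfying a semismoothness estimate and a local error bound with constant $\mu$, the whole sequence converges R-linearly with factor at most $2^{-1/(64\kappa)}$, where $\kappa=\min\{L/\mu,\,32(M/\mu)^2\}$. No monotonicity, convexity of the residual or nonsingularity is assumed, and no linear system is solved. For $L=O(M)$, the dependence on the condition number is the square root of that in the known bound for the Polyak subgradient method. In this case the number of gradient evaluations has the optimal dimension-independent order among zero-respecting methods.

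**Keywords:** Constrained semismooth equations, Smoothing, Spectral projected gradient method, Local error bound, Acceleration

**AMS Classification:** 90C30, 65K05, 65H10

## 1. Introduction

This paper concerns the constrained system
$$F(x)=0,\qquad x\in\Omega, \tag{1}$$
where $\Omega\subset R^n$ is nonempty, compact and convex, for instance a box, and $F$ is a locally Lipschitz map from a neighborhood of $\Omega$ into $R^m$. Complementarity problems and KKT systems lead to (1) with a semismooth $F$. The associated least squares problem is
$$\min \tfrac12\|F(x)\|^2,\quad \text{s.t. } x\in\Omega. \tag{2}$$

Newton type methods [19, 20, 23] and their inexact versions [14] converge fast under nonsingularity conditions, but they solve linear systems. Methods based on the spectral step [3, 4] avoid this cost, and linear rates are known for some of them on monotone equations [13].

Yu, Liu and Kong [26] proposed a smoothing spectral projected gradient method that needs no monotonicity. Given a smoothing $G(t,x)$ of $F$, their Theorem 3.1 states that every limit point of $\{(t_k,x_k)\}$ is stationary for $\frac12(t^2+\|G(t,x)\|^2)$ on $R\times\Omega$. It gives neither convergence of the iterates nor a rate. Its conclusion also does not imply stationarity for (2). For example, if $F(x)=x$, $\Omega=[0,1]$ and $G(t,x)=x-2tx^2$, then $(2/5,1)$ is such a stationary point, although $0$ is the only stationary point of (2).

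More is known for related methods. Zhang and Chen [27] obtained stationarity associated with the smoothing for a smoothing projected gradient method. Tao [22] and Xu, Li and Pong [25] proved whole-sequence convergence of variable smoothing methods for structured problems under Kurdyka–Łojasiewicz assumptions. The rates in [25] for diminishing step sizes are sublinear.

The closest result is due to Charisopoulos and Davis [6], who extended [9]. For unconstrained problems with Lipschitz constant $M$, error bound constant $\mu$ and a uniform semismoothness property, they proved that the Polyak subgradient method locally needs $O((M/\mu)^2\log(1/\epsilon))$ subgradients. They also gave a superlinear method, which stores up to $n$ subgradients and solves linear systems with them. For *convex* problems, smoothing with restarts reduces the quadratic dependence on the condition number to a linear one [1, 10, 17].

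We show that this reduction is possible for semismooth equations, without convexity. Under Assumption A below, our modification of the method of [26] has the following properties.

- All iterates are feasible, and every limit point is stationary for (2) in the sense of Definition 2.1 (Theorem 3.1).
- If a limit point is a $\mu$-regular solution (Definition 2.2), the whole sequence converges to it. The local cost is $O(\kappa\log(1/\epsilon))$ gradient evaluations, where
$$\kappa=\min\{L/\mu,\ 32(M/\mu)^2\}. \tag{3}$$
Function values cost an additional logarithmic factor. This is our main result, Theorem 3.2.
- The method stores a fixed number of vectors and does not need to know $L$, $M$ or $\mu$.

Regularity follows from a local error bound and a semismoothness estimate for $G$ (Lemma 2.1). With a standard smoothing, it also holds at every solution of a linear complementarity problem on a polytope (Proposition 4.1). The gradient count is never of larger order than the Polyak bound of [6], and it has optimal order when $L=O(M)$ (Proposition 4.2). We know of no earlier bound linear in the condition number under these assumptions.

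The main observation is that semismoothness makes the smoothed residual almost star-convex near a solution. To use it, we combine several known devices:

- the accelerated update of Auslender and Teboulle [2];
- a bisection search of the kind used for star-convex functions in [11, 12];
- the slack term of Nesterov's universal method [18];
- the coupling of two methods through halving of the residual, as in [6].

Martínez-Rubio [15] accelerated smooth constrained star-convex minimization by inexact proximal steps. Our momentum step instead uses one projection.

Section 2 contains the assumptions and the algorithm, and Section 3 the convergence analysis. Section 4 gives applications and lower bounds. Section 5 discusses limitations.

## 2. Preliminaries and Algorithm

Let $S$ be the solution set of (1), $P$ the Euclidean projection onto $\Omega$, and $\partial$ the generalized Jacobian of Clarke [8]. A locally Lipschitz map $H$ is *semismooth* at $w$ [20] if it is directionally differentiable there and
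$$H(w+h)-H(w)-Vh=o(\|h\|)\qquad\text{for } V\in\partial H(w+h).$$

We write $G'(t,x)$ for the Jacobian of $G$ with respect to $x$, and put
$$\psi_t(x)=\sqrt{t^2+\|G(t,x)\|^2},\qquad \Psi_t(x)=\tfrac12\psi_t(x)^2 .$$
Thus $\nabla\Psi_t=\psi_t\nabla\psi_t=G'^TG$. Computing this vector counts as one *gradient evaluation*. The following assumption holds throughout.

**Assumption A** There are constants $0<M\le L$ and $T>0$, with $T\ge\frac1{10}\max_\Omega\|F\|$, such that for $0<t\le T$ the map $G(t,\cdot)$ is continuously differentiable near $\Omega$ and, for $x,u\in\Omega$,

(A1) $\|G(t,x)-F(x)\|\le t$;

(A2) $\|G'(t,x)\|\le M$;

(A3) $\|\nabla\psi_t(x)-\nabla\psi_t(u)\|\le (L^2/t)\|x-u\|$.

Condition (A1) is the regular smoothing condition of [26] after rescaling $t$. If (A2) holds and $G'(t,\cdot)$ is $(K/t)$-Lipschitz, then (A3) holds with $L^2=M^2+K$. This is because $w\mapsto w/\sqrt{t^2+\|w\|^2}$ is bounded by $1$ and is $(1/t)$-Lipschitz.

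Assumption A implies that $F$ is $M$-Lipschitz on $\Omega$ and that
$$\|F(x)\|-t\le\psi_t(x)\le\|F(x)\|+2t,\qquad \|\nabla\psi_t(x)\|\le M. \tag{4}$$

**Definition 2.1** A point $x^*\in\Omega$ is *$G$-stationary* for (2) if there is a limit $V=\lim G'(t_j,x_j)$, with $t_j\downarrow0$ and $\Omega\ni x_j\to x^*$, such that
$$\langle V^TF(x^*),x-x^*\rangle\ge0\quad\text{for all }x\in\Omega.$$

If all such limits belong to $\partial F(x^*)$, a $G$-stationary point is Clarke stationary for (2), by the chain rule [8].

**Definition 2.2** Let $\mu>0$, $a\in\Omega\setminus S$ and $r=\|F(a)\|$. A point $\bar x\in S$ is a *$\mu$-center* for $a$ if $\|a-\bar x\|\le r/\mu$ and
$$\|G(t,x)-G'(t,x)(x-\bar x)\|\le r/8 \tag{5}$$
whenever $0<t\le r/10$, $x\in\Omega$ and $\|x-\bar x\|\le\|a-\bar x\|$. A solution $x^*$ is *$\mu$-regular* if every $a\in\Omega\setminus S$ sufficiently near $x^*$ has a $\mu$-center.

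The next lemma relates this notion to the usual assumptions.

**Lemma 2.1** Let $x^*\in S$, and assume the local error bound
$$\mu\,\mathrm{dist}(x,S)\le\|F(x)\|\quad\text{for }x\in\Omega\text{ near }x^*. \tag{6}$$
Assume also that, for every $\delta>0$,
$$\|G(t,x)-G'(t,x)(x-\bar x)\|\le t+\delta(t+\|x-\bar x\|) \tag{7}$$
for all sufficiently small $t>0$ and all $x\in\Omega$, $\bar x\in S$ sufficiently near $x^*$. Then $x^*$ is $\mu$-regular.

If $x^*$ is isolated in $S$, then (7) holds in each of the following cases.

(a) $G$ is defined near $(0,x^*)$ with $G(0,\cdot)=F$, is semismooth at $(0,x^*)$, and is continuously differentiable for $t>0$ with $\|\partial_tG\|\le1$.

(b) $F$ is $M$-Lipschitz on $R^n$ and semismooth at $x^*$, and $G(t,x)=\int F(x+tu/M)\,\omega(u)\,du$, where $\omega$ is a $C^1$ probability density supported in the unit ball.

**Proof.** Let $\bar x$ be a point of $S$ nearest to $a$. By (6), $\|a-\bar x\|\le r/\mu$. As $a\to x^*$, we have $r\to0$, so (7) applies to all $t$ and $x$ in Definition 2.2. Its right side is at most $r/10+\delta r(1/10+1/\mu)$, which is at most $r/8$ for small $\delta$.

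If $x^*$ is isolated, only $\bar x=x^*$ has to be considered. In case (a),
$$G(t,x)-G'(t,x)(x-x^*)=t\,\partial_tG(t,x)+o(t+\|x-x^*\|).$$
In case (b), put $w=x+tu/M$. The same vector is the $\omega$-average of
$$[F(w)-F'(w)(w-x^*)]+F'(w)\,tu/M,$$
where $F'(w)\in\partial F(w)$ exists for almost every $u$. The bracket is $o(t+\|x-x^*\|)$ uniformly in $u$, and the last term has norm at most $t$. ∎

The smoothing in (b) satisfies Assumption A with $K=M^2\int\|\nabla\omega\|$. Since $F$ agrees near $\Omega$ with a globally Lipschitz map, such a smoothing always exists.

**Lemma 2.2** Let $\bar x$ be a $\mu$-center for $a$, and let $r,t,x$ be as in Definition 2.2. Then $\mu\le M$ and
$$\langle\nabla\psi_t(x),x-\bar x\rangle\ge\psi_t(x)-t-r/8. \tag{8}$$
In particular,
$$\langle\nabla\psi_t(a),a-\bar x\rangle\ge 2r/3. \tag{9}$$

**Proof.** We have $r\le M\|a-\bar x\|\le Mr/\mu$, so $\mu\le M$. By (5),
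$$\langle\nabla\psi_t(x),x-\bar x\rangle\ge\frac{\|G\|^2-\|G\|r/8}{\psi_t}\ge\psi_t-\frac{t^2}{\psi_t}-\frac r8 .$$
Since $\psi_t\ge t$, this gives (8). At $x=a$, (4) shows that the right side of (8) is at least $r-2t-r/8\ge2r/3$. ∎

The algorithm works in *cycles*. A cycle starts at a point $a$ and ends when the residual $r=\|F(a)\|$ has been halved. Each iteration makes one spectral step and one momentum step. The line search is that of [7, 26, 28], with the allowance $\varepsilon_k$ scaled by $t_k^2$. The parameter $t_k$ is reduced by a stationarity test, as in [27].

**Algorithm 2.1**

**Step 0.** Choose $x_0\in\Omega$, $0<\lambda_{\min}\le\lambda_{\max}$, $\sigma,\rho\in(0,1)$, $\eta_{\max}\in[0,1)$, and $\varepsilon_k\ge0$ with $\bar\varepsilon=\sum_k\varepsilon_k<\infty$. Set $\Theta=1$ and $k=0$.

**Step 1.** (New cycle) If $F(x_k)=0$, stop. Otherwise set
$$a=x_k,\quad r=\|F(a)\|,\quad \bar t=t_k=r/20,\quad C_k=\Psi_{t_k}(x_k),\quad Q_k=1.$$
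Set $y=z=a$, $i=0$ and $\Lambda=\|\nabla\psi_{\bar t}(a)\|$. If this norm is zero, set $\Lambda=1$.

**Step 2.** (Spectral step) Compute $g_k=\nabla\Psi_{t_k}(x_k)$, choose $\lambda_k\in[\lambda_{\min},\lambda_{\max}]$, and set $d_k=P(x_k-\lambda_kg_k)-x_k$.

*Step 2.1.* If $\|d_k\|\le t_k$, set $\hat x_{k+1}=x_k$, $t_{k+1}=t_k/2$, $C_{k+1}=\Psi_{t_{k+1}}(x_k)$ and $Q_{k+1}=1$. Go to Step 3.

*Step 2.2.* Let $\tau_k$ be the largest $\tau\in\{1,\rho,\rho^2,\dots\}$ such that
$$\Psi_{t_k}(x_k+\tau d_k)\le C_k+\varepsilon_kt_k^2+\sigma\tau\langle g_k,d_k\rangle. \tag{10}$$
Set $\hat x_{k+1}=x_k+\tau_kd_k$ and $t_{k+1}=t_k$. Choose $\eta_k\in[0,\eta_{\max}]$ and set
$$Q_{k+1}=\eta_kQ_k+1,\qquad C_{k+1}=\frac{\eta_kQ_k(C_k+\varepsilon_kt_k^2)+\Psi_{t_k}(\hat x_{k+1})}{Q_{k+1}}. \tag{11}$$

**Step 3.** (Momentum step) Write $\psi=\psi_{\bar t}$.

*Step 3.1.* If $\psi(z)\le\psi(y)$, set $v=z$, $g=\nabla\psi(v)$ and go to Step 3.3. Otherwise set $v=y$ and $v'=z$.

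*Step 3.2.* While $\Theta^2\|z-y\|\,\|v'-v\|>2\bar t^{\,2}$, form $u=(v+v')/2$, and set $v=u$ if $\psi(u)\le\psi(y)$ and $v'=u$ otherwise. Then compute $g=\nabla\psi(v)$. If $\langle g,z-v\rangle<-\bar t$, double $\Theta$ and repeat Step 3.2.

*Step 3.3.* Set $\ell=\Lambda^2/\bar t$, $\alpha=2/(i+2)$ and
$$z^+=P\Big(z-\frac{g}{\alpha\ell}\Big),\qquad y^+=v+\alpha(z^+-z). \tag{12}$$

*Step 3.4.* If
$$\psi(y^+)\le\psi(v)+\langle g,y^+-v\rangle+\frac\ell2\|y^+-v\|^2+\alpha\bar t, \tag{13}$$
replace $(y,z,i)$ by $(y^+,z^+,i+1)$. Otherwise double $\Lambda$ and reset $y=z=a$, $i=0$.

**Step 4.** If $\|F(y)\|\le r/2$, set $x_{k+1}=y$. Otherwise set $x_{k+1}=\hat x_{k+1}$. Increase $k$ by one. Go to Step 1 if $\|F(x_k)\|\le r/2$, and to Step 2 otherwise.

The intended $\lambda_k$ is the spectral quotient $\langle s,s\rangle/\langle s,g_k-g_{k-1}\rangle$, with $s=x_k-x_{k-1}$, truncated to $[\lambda_{\min},\lambda_{\max}]$ whenever it is defined. The analysis covers every choice in this interval. Note that $\|F(x_k)\|>r/2$ at every iteration $k$ of a cycle.

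A *run* consists of the momentum steps of one cycle that use the same $\Lambda$. Within a run we write $y_i,z_i,v_i,\alpha_i$, so that $y_0=z_0=a$.

**Lemma 2.3** The momentum step has the following properties.

(i) The points $y_i$ and $v_i$ belong to $\mathrm{conv}\{z_0,\dots,z_i\}\subset\Omega$, and every trial point $y^+$ belongs to $\Omega$.

(ii) Step 3.3 is reached after finitely many operations, with
$$\psi(v)\le\psi(y),\qquad\langle g,z-v\rangle\ge-\bar t. \tag{14}$$
The parameter $\Theta$ is doubled only when $\Theta<L$.

(iii) The test (13) holds if $\Lambda\ge L$ or $\alpha\Lambda^2\ge2M^2$.

**Proof.** (i) We claim that $y_i$ is a convex combination of $z_0,\dots,z_i$ in which $z_i$ has weight at least $\alpha_i$. This holds for $i=0$. If it holds for $y_i$, it also holds for $v_i$, which lies on the segment $[y_i,z_i]$. Formula (12) transfers the weight $\alpha_i$ from $z_i$ to $z^+\in\Omega$, so all weights remain nonnegative. The new point $z^+$ has weight $\alpha_i\ge\alpha_{i+1}$, which completes the induction.

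(ii) If $v=z$ in Step 3.1, then (14) is immediate. Otherwise the bisection preserves the relations $\psi(v)\le\psi(y)<\psi(v')$ and $v'-v=h(z-y)$ with $h>0$. If $\Theta\ge L$, then (A3) gives
$$0<\psi(v')-\psi(v)\le h\langle g,z-y\rangle+\frac{\Theta^2h^2}{2\bar t}\|z-y\|^2 .$$
When the while loop ends, this implies $\langle g,z-y\rangle>-\bar t$. Since $z-v$ is a multiple of $z-y$ by a factor in $[0,1]$, (14) follows.

(iii) If $\Lambda\ge L$, then (13) follows from (A3). In general, (4) gives
$$\psi(y^+)-\psi(v)-\langle g,y^+-v\rangle\le2M\|y^+-v\|\le\frac\ell2\|y^+-v\|^2+\frac{2M^2}{\Lambda^2}\,\bar t ,$$
which proves the second case. ∎

Thus an iteration uses two gradient evaluations. The doublings of $\Theta$ add at most $\max\{0,\lceil\log_2L\rceil\}$ evaluations over the entire computation.

## 3. Global convergence and rate of convergence

We first estimate the spectral steps within a cycle.

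**Lemma 3.1** Algorithm 2.1 is well defined, and in Step 2.2
$$\tau_k\ge\min\Big\{1,\ \frac{\rho(1-\sigma)t_k}{\lambda_{\max}L^2\psi_{t_k}(x_k)}\Big\}. \tag{15}$$
There are constants $c_1,c_2$, depending only on $\sigma,\eta_{\max},\lambda_{\max},\bar\varepsilon$, such that every cycle, with index set $\mathcal K$ and initial residual $r$, satisfies
$$\|F(x_k)\|\le c_1r\quad(k\in\mathcal K),\qquad \sum_{k\in\mathcal K}\|d_k\|\,\|\hat x_{k+1}-x_k\|\le c_2r^2. \tag{16}$$

**Proof.** The projection inequality gives
$$\|d_k\|^2\le-\lambda_k\langle g_k,d_k\rangle. \tag{17}$$
Write $t=t_k$ and $\Delta=\psi_t(x_k+\tau d_k)-\psi_t(x_k)$, where $0<\tau\le1$. By (A3), $|\Delta|\le L\tau\|d_k\|$ and $\psi_t\ge t$, we have
$$\Psi_t(x_k+\tau d_k)-\Psi_t(x_k)=\psi_t(x_k)\Delta+\tfrac12\Delta^2\le\tau\langle g_k,d_k\rangle+\frac{L^2\psi_t(x_k)}{t}\tau^2\|d_k\|^2 .$$
Suppose that $\Psi_t(x_k)\le C_k$. Then (17) shows that (10) holds for $\tau\le(1-\sigma)t/(\lambda_{\max}L^2\psi_t(x_k))$, and (15) follows.

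Put $c_0=\sigma(1-\eta_{\max})/\lambda_{\max}$. Since $Q_{k+1}\le1/(1-\eta_{\max})$, relations (10), (11) and (17) show that the value $C_{k+1}$ computed in Step 2.2 satisfies
$$\Psi_t(\hat x_{k+1})\le C_{k+1}\le C_k+\varepsilon_kt^2-c_0\|d_k\|\,\|\hat x_{k+1}-x_k\|. \tag{18}$$
Steps 1 and 2.1 reset the reference value to the current merit value. Hence $\Psi_{t_k}(x_k)\le C_k$ for all $k$, by induction, and the algorithm is well defined.

Divide $\mathcal K$ into consecutive blocks on which $t_k$ is constant. The values of $t$ on the blocks are $r/20,r/40,\dots$, and their sum is at most $r/10$. Let $u$ be the first point of a block, and let $u'=\hat x_{k+1}$ for some $k$ in that block. Summing (18) over the block up to $k$ gives
$$\Psi_t(u')+c_0\sum_j\|d_j\|\,\|\hat x_{j+1}-x_j\|\le\Psi_t(u)+\bar\varepsilon t^2. \tag{19}$$
By (4), this implies $\|F(u')\|\le\|F(u)\|+(3+\sqrt{2\bar\varepsilon})t$. The last point of a block is the first point of the next. Therefore all these points have residual at most $c_1r$, where $c_1=1+(3+\sqrt{2\bar\varepsilon})/10$.

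At such points, (4) gives $|\Psi_t-\frac12\|F\|^2|\le3c_1rt$. Hence (19) yields
$$c_0\sum_j\|d_j\|\,\|\hat x_{j+1}-x_j\|\le\tfrac12\|F(u)\|^2-\tfrac12\|F(u')\|^2+6c_1rt+\bar\varepsilon t^2 .$$
Summing over the blocks proves (16) with $c_2=(1+c_1+\bar\varepsilon)/c_0$. ∎

The global result requires no regularity of solutions.

**Theorem 3.1** Let Assumption A hold, and let $\{x_k\}$ be an infinite sequence generated by Algorithm 2.1. Exactly one of the following occurs.

(i) There are infinitely many cycles, $F(x_k)\to0$, and every limit point solves (1).

(ii) There is a last cycle, $\inf_k\|F(x_k)\|>0$, $t_k\to0$, and every limit point is $G$-stationary for (2).

**Proof.** Each new cycle reduces $r$ by a factor of at least two. If there are infinitely many cycles, (i) therefore follows from (16).

Suppose there is a last cycle. In it, $\|F(x_k)\|>r/2$ and $x_{k+1}=\hat x_{k+1}$. If $t_k$ were eventually equal to some $t>0$, then $\|d_k\|>t$ for all large $k$, and $\tau_k$ would be bounded away from zero by (15). This contradicts (16). Hence Step 2.1 reduces $t_k$ infinitely often, and $t_k\to0$.

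Let $x^*$ be a limit point that is not $G$-stationary. We claim that there are $\delta,\beta>0$ such that $\|d_k\|\ge\beta$ for all large $k$ with $\|x_k-x^*\|\le2\delta$. Otherwise, along a subsequence,
$$x_k\to x^*,\quad d_k\to0,\quad\lambda_k\to\lambda>0,\quad G'(t_k,x_k)\to V.$$
By (A1), this gives $x^*=P(x^*-\lambda V^TF(x^*))$, so $x^*$ would be $G$-stationary.

At the iterations that reduce $t_k$, we have $\|d_k\|\le t_k\to0$. The sequence therefore leaves the ball of radius $2\delta$ about $x^*$ infinitely often. It also enters the ball of radius $\delta$ infinitely often. Every sufficiently late passage from the smaller ball to the outside of the larger one contributes at least $\beta\delta$ to the sum in (16). This is a contradiction. ∎

We now turn to the rate. The next lemma will keep the spectral steps near a regular solution.

**Lemma 3.2** If $x_k$ belongs to a cycle with initial residual $r$ and has a $\mu$-center, then
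$$\|d_k\|\ge br,\qquad b=\Big(3M+\frac4{\mu\lambda_{\min}}\Big)^{-1}.$$

**Proof.** Let $\bar x$ be the center, and put $r'=\|F(x_k)\|$ and $\psi=\psi_{t_k}(x_k)$. Since $r'>r/2$, we have $t_k\le r'/10$. Hence $\psi\ge9r'/10$ by (4), and $\langle g_k,x_k-\bar x\rangle\ge2\psi r'/3$ by (9). The projection inequality $\langle\lambda_kg_k+d_k,\ x_k+d_k-\bar x\rangle\le0$ implies
$$\langle g_k,x_k-\bar x\rangle\le\|d_k\|\Big(\|g_k\|+\frac{\|x_k-\bar x\|}{\lambda_k}\Big)\le\|d_k\|\,\psi\Big(M+\frac{10}{9\mu\lambda_{\min}}\Big).$$
Combining the two bounds and using $r'>r/2$ proves the lemma. ∎

The following estimate is the source of the acceleration.

**Lemma 3.3** Suppose the starting point $a$ of a cycle has a $\mu$-center. Then the cycle has at most $64\kappa$ iterations, with $\kappa$ given by (3). Moreover, every point $y$ of the cycle satisfies $\|y-a\|\le3Mr/\mu^2$.

**Proof.** Let $\bar x$ be the center and put $R=\|a-\bar x\|\le r/\mu$. By (9) and (4), the initial value of $\Lambda$ lies in $[2\mu/3,M]$. Fix a run and define
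$$D_i=\|z_i-\bar x\|^2,\qquad E_i=\psi(y_i)-3\bar t-\frac r8=\psi(y_i)-\frac{11r}{40}.$$
If step $i$ of the run is attempted, the cycle has not ended, so $\|F(y_i)\|>r/2$. By (4),
$$E_i>\frac r2-\frac r{20}-\frac{11r}{40}=\frac{7r}{40}. \tag{20}$$

We prove by induction that, whenever step $i$ is attempted,
$$D_j\le R^2\quad(0\le j\le i),\qquad i+1\le16\Lambda/\mu. \tag{21}$$
This holds for $i=0$. Suppose it holds for $i$ and step $i$ is accepted. By Lemma 2.3(i), $\|v_i-\bar x\|\le R$, so (8) applies at $v_i$. With $\alpha=\alpha_i$, the projection in (12) gives
$$\langle g,z_{i+1}-\bar x\rangle\le\frac{\alpha\ell}2\big(D_i-D_{i+1}-\|z_{i+1}-z_i\|^2\big). \tag{22}$$
In the linear term of (13), substitute
$$y_{i+1}-v_i=\alpha\big[(z_{i+1}-\bar x)-(v_i-\bar x)-(z_i-v_i)\big].$$
Estimating the three terms by (22), (8) and (14), respectively, we obtain
$$\psi(y_{i+1})\le(1-\alpha)\psi(v_i)+\alpha\Big(3\bar t+\frac r8\Big)+\frac{\alpha^2\ell}2(D_i-D_{i+1}).$$
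Now use $\psi(v_i)\le\psi(y_i)$, subtract $3\bar t+r/8$, and divide by $\alpha^2$. This yields
$$\frac{(i+2)^2}4E_{i+1}+\frac\ell2D_{i+1}\le\frac{i(i+2)}4E_i+\frac\ell2D_i. \tag{23}$$
The same inequality holds for the preceding steps of the run. Its first term on the right vanishes at index $0$. At each later index $j\le i$, that term is at most $(j+1)^2E_j/4$, since $E_j>0$. Consequently,
$$\frac{(i+2)^2}4E_{i+1}+\frac\ell2D_{i+1}\le\frac\ell2R^2 .$$
If step $i+1$ is attempted, (20) applies to $E_{i+1}$. Then $D_{i+1}\le R^2$ and, since $\ell=20\Lambda^2/r$,
$$(i+2)^2\le\frac{2\ell R^2}{E_{i+1}}\le\frac{1600\Lambda^2}{7\mu^2}<\Big(\frac{16\Lambda}\mu\Big)^2 .$$
This proves (21).

Thus a run attempts at most $16\Lambda/\mu$ steps, and each of them has $\alpha_i\ge1/(i+1)\ge\mu/(16\Lambda)$. By Lemma 2.3(iii), a step can be rejected only if
$$\Lambda<\min\{L,32M^2/\mu\}=\mu\kappa .$$
The initial $\Lambda$ is at most $M\le\mu\kappa$, so every value of $\Lambda$ in the cycle is below $2\mu\kappa$. Successive values double, so their sum is below $4\mu\kappa$. The cycle therefore has at most $64\kappa$ iterations.

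Finally, every attempted step satisfies $\|v_i-a\|\le2R$ and
$$\|y^+-v_i\|\le\frac{\|g\|}\ell\le\frac{M\bar t}{\Lambda^2}\le\frac{Mr}{\mu^2}.$$
Since $\mu\le M$, the last assertion follows. ∎

We can now state the main theorem.

**Theorem 3.2** Let Assumption A hold. Let $x^*$ be a $\mu$-regular solution, for example one satisfying (6) and (7), and put $\kappa=\min\{L/\mu,32(M/\mu)^2\}$.

(i) If $x^*$ is a limit point of an infinite sequence $\{x_k\}$ generated by Algorithm 2.1, then $x_k\to x^*$. All sufficiently late cycles have at most $64\kappa$ iterations, and
$$\limsup_{k\to\infty}\|x_k-x^*\|^{1/k}\le2^{-1/(64\kappa)}. \tag{24}$$

(ii) If $x_0$ is sufficiently near $x^*$, then every cycle has at most $64\kappa$ iterations. In particular, for each $\epsilon\in(0,1)$,
$$\|F(x_k)\|\le\epsilon\|F(x_0)\|\quad\text{for some }k\le64\kappa\lceil\log_2(1/\epsilon)\rceil .$$

In the late cycles of (i) and in all cycles of (ii), an iteration uses $O(\log(2+L+1/\mu))$ values of $F$ and $G$. The implied constant depends only on the scalar parameters in Step 0.

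**Proof.** Choose $\delta>0$ such that every point of $(\Omega\setminus S)\cap B$ has a $\mu$-center, where $B$ is the closed ball of radius $\delta$ about $x^*$. Put $c_3=\max\{c_2/b,\,3M/\mu^2\}$. By (16) and Lemma 3.2, every cycle satisfies
$$\sum_{k\in\mathcal K,\ x_k\in B}\|\hat x_{k+1}-x_k\|\le c_3r. \tag{25}$$

Call a cycle *captured* if $\|a-x^*\|+2c_3r\le\delta$. In a captured cycle, induction on $k$ using (25) shows that all its points $x_k$ and $\hat x_{k+1}$ lie within $c_3r$ of $a$, and hence in $B$. By Lemma 3.3, the cycle has at most $64\kappa$ iterations, and its points $y$ also lie within $c_3r$ of $a$. The next starting point $a'$ has residual $r'\le r/2$, so
$$\|a'-x^*\|+2c_3r'\le\|a-x^*\|+2c_3r\le\delta .$$
Thus all later cycles are captured. If $x_0$ is near $x^*$, the first cycle is captured, and (ii) follows.

For (i), the limit point $x^*$ is a solution, so case (i) of Theorem 3.1 occurs and $r\to0$. By (16), in every cycle
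$$\|d_j\|\le\lambda_{\max}\|g_j\|\le c_4r,\qquad c_4=\lambda_{\max}M(c_1+1).$$
Choose $k$ with $\|x_k-x^*\|\le\delta/2$ in a cycle for which $(3c_3+c_4)r\le\delta/2$.

Suppose some earlier iterate of this cycle lies outside $B$, and let $x_j$ be the last such iterate. By (25), $\|x_j-x_k\|\le(c_4+c_3)r\le\delta/2$. Then $x_j\in B$, a contradiction. Hence all earlier iterates of the cycle lie in $B$, and (25) gives $\|a-x_k\|\le c_3r$. This cycle is therefore captured.

Number the cycles from this one on by $j=0,1,\dots$, with starting points $a_j$ and residuals $r_j\le2^{-j}r_0$. Since $\|a_{j+1}-a_j\|\le c_3r_j$, the points $a_j$ converge. Every iterate of cycle $j$ lies within $3c_3r_j$ of their limit. Hence the whole sequence converges, and its limit must be $x^*$. If cycle $0$ starts at iteration $k_0$ and $k$ belongs to cycle $j$, then $k-k_0\le64\kappa(j+1)$. Therefore
$$\|x_k-x^*\|\le6c_3r_0\,2^{-(k-k_0)/(64\kappa)},$$
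which proves (24).

It remains to count function values in a captured cycle. By Lemma 3.2, $t_k$ is halved only when $t_k\ge br$. Thus $t_k\ge\min\{1/20,b/2\}\,r$, while $\psi_{t_k}(x_k)\le(c_1+1)r$. By (15), the line search needs $O(\log(2+L+1/\mu))$ trials.

In Step 3.2, we have $\|z-y\|\le2r/\mu=40\bar t/\mu$ by (21) and Lemma 2.3(i). A further bisection after the first $p$ can therefore occur only if $2^p<800\Theta^2/\mu^2$. Since $\Theta\le\max\{1,2L\}$, the same logarithmic bound holds. ∎

**Remark 3.1** The proof of Lemma 3.3 uses (A2) and (A3) only for small $t$ and at points within $O(r)$ of $a$. Hence, in $\kappa$, the constants $M\le L$ may be replaced by constants valid near $(0,x^*)$.

## 4. Applications and lower bounds

We first treat solutions that may be degenerate and nonisolated. Consider
$$F(x)=p(x)+W|q(x)|, \tag{26}$$
where $p:R^n\to R^m$ and $q:R^n\to R^N$ have locally Lipschitz derivatives, $W\ne0$ is a matrix, and the absolute value acts componentwise. Complementarity problems have this form, because $\min\{u,w\}=\frac12(u+w-|u-w|)$. Take
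$$G(t,x)=p(x)+Wh_s(q(x)),\qquad h_s(u)=\sqrt{u^2+s^2},\qquad s=\frac t{\|W\|\sqrt N}. \tag{27}$$
Assumption A holds, since $0\le h_s(u)-|u|\le s$, $|h_s'|\le1$ and $|h_s''|\le1/s$.

**Proposition 4.1** Let $F$ and $G$ be given by (26) and (27). Let $x^*\in S$ and $I_0=\{i:q_i(x^*)=0\}$. For $I\subset I_0$, put $S_I=\{x\in S:q_i(x)=0,\ i\in I\}$. Suppose there is $H>0$ such that
$$\mathrm{dist}(x,S_I)\le H\max\{\|F(x)\|,\ |q_i(x)|\ (i\in I)\} \tag{28}$$
for all $I\subset I_0$ and all $x\in\Omega$ near $x^*$. Then $x^*$ is $\mu$-regular for some $\mu>0$. If $p$ and $q$ are affine and $\Omega$ is a polytope, then (28) holds at every solution.

**Proof.** Let $c$ be a common Lipschitz constant of the $q_i$ on $\Omega$, and put $\Gamma=\max\{2,3cH\}$. Take $a\in\Omega\setminus S$ near $x^*$, with $r=\|F(a)\|$. One of the $N+1$ intervals $(\Gamma^jr,\Gamma^{j+1}r]$, $0\le j\le N$, contains none of the numbers $|q_i(a)|$. Let $\xi$ be its left endpoint, and put $I=\{i:|q_i(a)|\le\xi\}$.

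For $a$ near $x^*$, we have $I\subset I_0$. By (28), there is $\bar x\in S_I$ with
$$R=\|a-\bar x\|\le H\xi\le H\Gamma^Nr .$$
Let $x\in\Omega$ with $\|x-\bar x\|\le R$, and write $u=q_i(x)$ and $\bar u=q_i(\bar x)$. If $i\in I$, then $\bar u=0$. If $i\notin I$, then $|q_i(a)|>\Gamma\xi\ge3cR$, so $|u-\bar u|\le cR\le|\bar u|/2$. In both cases $u\bar u\ge0$ and $|\bar u|\le2|u|$. Therefore
$$h_s(u)-|\bar u|-h_s'(u)(u-\bar u)=\frac{s^2}{h_s(u)}\Big(1-\frac{|\bar u|}{h_s(u)+|u|}\Big)\in[0,s].$$
Using $F(\bar x)=0$ and Taylor's formula for $p$ and $q$, we obtain
$$\|G(t,x)-G'(t,x)(x-\bar x)\|\le\|W\|\sqrt N\,s+O(R^2)=t+O(r^2).$$
This is at most $r/8$ when $t\le r/10$ and $r$ is small. Hence $x^*$ is $\mu$-regular with $\mu=1/(H\Gamma^N)$.

For the last assertion we use Robinson's theorem [21]: a multifunction whose graph is a finite union of polyhedra is locally upper Lipschitz at every point. Applying it at the origin to
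$$(u,w)\mapsto\{x\in\Omega:F(x)=u,\ q_I(x)=w\},$$
for each of the finitely many sets $I$, gives (28). ∎

Consequently, for a linear complementarity problem with an arbitrary matrix, posed on a polytope and smoothed by (27), Algorithm 2.1 converges R-linearly whenever one of its limit points is a solution.

In general, $L$ may depend on the dimension. The next example shows a standard reformulation in which it does not.

**Example 4.1** For the linear complementarity problem with data $(A,c)$, use the smoothed Fischer–Burmeister function
$$G_i(t,x)=\phi(x_i,(Ax+c)_i),\qquad\phi(u,w)=h-u-w,\qquad h=\sqrt{u^2+w^2+t^2/n},$$
and let $F=G(0,\cdot)$. Then (A1) holds, and
$$\|\nabla\phi\|\le1+\sqrt2,\qquad|\phi|\le(1+\sqrt2)h,\qquad\|\nabla^2\phi\|\le1/h.$$
With $\gamma^2=1+\|A\|^2$, it follows that $\|G'\|\le(1+\sqrt2)\gamma$ and $\|\sum_iG_i\nabla^2G_i\|\le(1+\sqrt2)\gamma^2$. Since
$$\psi_t\nabla^2\psi_t=G'^T\big(I-GG^T/\psi_t^2\big)G'+\sum_iG_i\nabla^2G_i ,$$
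Assumption A holds with $M=L=3\gamma$.

Each $G_i$ is convex in $(t,x)$, hence semismooth, and $\|\partial_tG\|\le1$. Lemma 2.1(a) thus applies at every isolated solution satisfying (6), and Theorem 3.2 holds with $\kappa\le3\sqrt{1+\|A\|^2}/\mu$. On a polytope, (6) holds automatically for some $\mu>0$. This follows from Robinson's theorem and the inequality $\|F(x)\|\ge(2-\sqrt2)\|\min\{x,Ax+c\}\|$ of [24].

We finish by comparing the rate with lower bounds. The constructions are classical in type [16]. Following [5], call a method *zero-respecting* if it starts at $0$ and makes a coordinate nonzero only after that coordinate has been nonzero in a computed gradient. Algorithm 2.1 with $x_0=0$ and $\Omega=[-1,1]^n$ is such a method. In the next proposition, subscripts denote coordinates.

**Proposition 4.2** Let $\Omega=[-1,1]^n$.

(i) For every $\chi>1$ there is an affine $F$, with $G=F$, $L=M$ and $\kappa=L/\mu=\chi$, for which every point of $\Omega\setminus S$ has a $\mu$-center. On this problem, for $0<\epsilon\le1/\chi$, every zero-respecting method needs at least
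$$\min\{n,\ \tfrac14(\chi-1)\ln(1/\epsilon)\}$$
gradient evaluations to reach $\|F(x)\|\le\epsilon\|F(0)\|$.

(ii) Let $F(x)=\max_i|x_i-1|$, so that $M=1$ and $\mu=n^{-1/2}$. A zero-respecting method that uses only limiting gradients of $F$ needs $n=(M/\mu)^2$ of them to reduce the residual at all. With exponential smoothing, every cycle of Algorithm 2.1 has at most $64\sqrt{n(1+\ln(2n))}$ iterations.

**Proof.** (i) Put $\theta=(\chi-1)/(\chi+1)$, $F_1(x)=x_1-1$, and $F_i(x)=x_i-\theta x_{i-1}$ for $i\ge2$. The singular values of $F'$ lie in $[1-\theta,1+\theta]$, so we may take $\mu=1-\theta$ and $L=M=1+\theta$. The solution $x_i^*=\theta^{i-1}$ is a $\mu$-center for every other point, since the left side of (5) vanishes.

By induction, after $k$ gradient evaluations only the first $k$ coordinates can be nonzero. If $k<n$, then
$$\sum_{i=1}^{k+1}\theta^{k+1-i}F_i(x)=x_{k+1}-\theta^k=-\theta^k .$$
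By the Cauchy–Schwarz inequality,
$$\|F(x)\|\ge\theta^k\sqrt{1-\theta^2}\ge\theta^k\chi^{-1/2}\ge\theta^k\sqrt\epsilon .$$
The claim follows from $\|F(0)\|=1$ and $\ln(1/\theta)\le2/(\chi-1)$.

(ii) The limiting gradients of $F$ are signed coordinate vectors. After fewer than $n$ of them, some coordinate is still zero, so $F(x)\ge1=F(0)$.

Now take
$$G(t,x)=s\ln\sum_i\big(e^{(x_i-1)/s}+e^{(1-x_i)/s}\big),\qquad s=t/\ln(2n).$$
Assumption A holds with $M=1$ and $K=\ln(2n)$, so $L^2=1+\ln(2n)$. For $x^*=(1,\dots,1)$, the quantity $G(t,x)-G'(t,x)(x-x^*)$ equals $s$ times the entropy of the $2n$ normalized exponentials. It therefore lies in $[0,t]$. Thus $x^*$ is a $\mu$-center for every other point, and Lemma 3.3 applies. ∎

## 5. Final remarks

The modified method keeps the low storage of the method in [26] and still solves no linear systems. Under Assumption A its limit points are $G$-stationary for the original problem. At a regular solution it converges R-linearly, and for $L=O(M)$ its gradient count has the order that is already necessary for linear equations.

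These results concern Algorithm 2.1 and not the unchanged iteration of [26]. The normalization (A1) requires a known bound on the smoothing error, and the iterates may approach stationary points that do not solve (1). The optimality statement is limited to dimension-independent gradient counts for zero-respecting methods with $L=O(M)$. We do not claim optimality for $L\gg M$ or for the number of function values. We have not optimized the constants or tested the method numerically.
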